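# On the unbiasedness of the binary tree two-sample test, with a majorization inequality for counts in pooled-quantile cells

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two independent samples are drawn from continuous distributions on the real line. Caron, Holmes and Rio (2012) compare them through a weighted $\ell^2$ statistic computed on the binary tree of pooled-sample quantiles. We ask whether the power of this test can fall below its size in a finite sample. The answer depends only on the total number $n$ of observations: the test is unbiased at every level if and only if $n$ is a power of two, however the observations are divided between the samples. The positive half follows from a general inequality. Cut the ordered pooled sample into nested cells that have equal size at each depth. The counts of the first sample in these cells are then stochastically smallest in the majorization order, at all depths jointly, when the two distributions coincide. Every non-constant test that is Schur-convex in the counts at each depth is strictly unbiased against all continuous alternatives. This covers the two-sided median test for even $n$, and chi-squared and multiscale scan tests on equal cells. The inequality extends, in non-strict form, to multivariate data with densities partitioned by a $k$-d tree with equal cells.

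**Key-words:** two-sample test, unbiased test, binary tree, majorization

## 1 Introduction

A test is unbiased if its power never falls below its size. For rank tests of $F_X=F_Y$ against all alternatives, this modest requirement is hard to meet. Lehmann (1951) obtained strictly unbiased and consistent tests by splitting the data into small independent groups, so that the decision depends on the grouping. The usual tests can be biased. Sugiura (1965) showed this for the two-sided Wilcoxon test, and Gordon and Klebanov (2010) and Bubeliny (2011) for the Kolmogorov-Smirnov test with unequal sample sizes. The last two papers also prove unbiasedness at certain extreme levels. Jurečková and Kalina (2012) construct multivariate rank tests that are unbiased against restricted classes of alternatives.

Caron, Holmes and Rio (2012) proposed a statistic $T$ that halves the pooled sample recursively and adds up the squared imbalances between the halves. They approximate its null law by a weighted sum of $\chi^2$ variables and show that it grows linearly under fixed alternatives. We show that the recursive halving also has an exact consequence. If the total sample size is a power of two, then $T$ is stochastically larger under every continuous alternative than under the null hypothesis. The two samples need not have the same size. For every other total the statement is false, even when they do.

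The positive result holds for a large class of statistics on nested cells. The closest earlier theorems are those of Cohen and Sackrowitz (1975, 1987). They prove that Schur-convex tests are unbiased for a multinomial distribution with equiprobable cells, and for homogeneity of independent observations from a log-concave exponential family. Two features take our problem outside their setting. The cells are determined by the data, so the counts are neither multinomial nor independent. Moreover, $T$ is invariant only under the symmetries of the tree, and is not a Schur-convex function of the finest counts. We are not aware of an earlier unbiasedness theorem for all levels and all continuous alternatives even for the one-depth chi-squared test of Massey (1951) with more than two cells.

Section 2 states the results for real observations and Section 3 illustrates them. Section 4 treats multivariate observations, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

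## 2 Unbiasedness of the two-sample test

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from continuous distributions $F_X$ and $F_Y$, with $n_1,n_2\ge1$ and $n=n_1+n_2$. Put $\sigma_i=1$ if the $i$th smallest pooled observation is an $X$, and $\sigma_i=0$ otherwise. The word $\sigma$ belongs to the set $\Omega$ of binary words of length $n$ with $n_1$ ones. Under $H_0:F_X=F_Y$ it is uniform on $\Omega$, and we then write $\mathbb P_0$ and $\mathbb E_0$. For a set $B$ of ranks, let $N_B=\sum_{i\in B}\sigma_i$.

Start from $\Pi_0=\{\{1,\dots,n\}\}$. The partition $\Pi_{k+1}$ splits each block $B\in\Pi_k$ into its first $\lfloor|B|/2\rfloor$ ranks, denoted $B0$, and the remaining ranks $B1$. This is the rule in equation (10) of Caron et al. (2012). With $L=\lfloor\log_2n\rfloor$ and $p_B=|B0|/|B|$, their statistic is

$$T=\frac{n(n-1)}{n_1n_2}\sum_{k=0}^{L-1}2^{-k}\sum_{B\in\Pi_k}\frac{(N_{B0}-p_BN_B)^2}{p_B(1-p_B)|B|}.$$

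Each term of the inner sum equals $N_{B0}^2/|B0|+N_{B1}^2/|B1|-N_B^2/|B|$. Summing by parts gives

$$T=\frac{n(n-1)}{n_1n_2}\Big(\sum_{k=1}^{L}w_k\sum_{B\in\Pi_k}\frac{N_B^2}{|B|}-\frac{n_1^2}{n}\Big),\tag{1}$$

where $w_k=2^{-k}$ for $k<L$ and $w_L=2^{1-L}$, so that $\sum_kw_k=1$.

**Proposition 1** *Let $n_1,n_2\ge1$.*

*(a) If $n$ is a power of two, then for all continuous $F_X\ne F_Y$ and every $t$ with $0<\mathbb P_0(T>t)<1$,*
$$\mathbb P(T>t)>\mathbb P_0(T>t).$$

*(b) If $n$ is not a power of two, there are a threshold $t$ and continuous $F_X,F_Y$ such that*
$$\mathbb P(T>t)<\mathbb P_0(T>t).$$

A test that randomizes on the boundary is a mixture of two tests of the form $\{T>t\}$. Hence the tree test is unbiased at every level exactly when $n$ is a power of two. Part (b) is proved in Appendix A.3. Part (a) is a case of the next proposition.

Recall that a vector $v$ is majorized by $v'$, written $v\prec v'$, if they have the same sum and, for each $j$, the $j$ largest entries of $v$ add up to no more than those of $v'$ (Marshall et al., 2011).

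**Definition 1** *A regular tree is a sequence of integers $h_1>\dots>h_d=1$ such that $h_1$ divides $n$ and $h_{k+1}$ divides $h_k$. Let $\mathcal P_k$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length $h_k$, and let $N^k(\sigma)=(N_B)_{B\in\mathcal P_k}$. Write $\sigma\preceq\tau$ if $N^k(\sigma)\prec N^k(\tau)$ for every $k$. A function $\varphi:\Omega\to\mathbb R$ is tree-convex if $\sigma\preceq\tau$ implies $\varphi(\sigma)\le\varphi(\tau)$.*

The depth made of singletons imposes no condition and is included for convenience. If $\psi$ is convex, then $\sum_{B\in\mathcal P_k}\psi(N_B)$ and $\max_{B\in\mathcal P_k}\psi(N_B)$ are tree-convex. So is any coordinatewise non-decreasing function of tree-convex functions.

**Proposition 2** *Let $F_X,F_Y$ be continuous and let $\varphi$ be tree-convex for a regular tree. Then*
$$\mathbb E\,\varphi(\sigma)\ge\mathbb E_0\,\varphi(\sigma).\tag{2}$$
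*The inequality is strict if $F_X\ne F_Y$ and $\varphi$ is not constant.*

The proof occupies Appendices A.1 and A.2. When $n=2^L$, the partitions $\Pi_k$ form a regular tree, and (1) shows that $\mathbf 1\{T>t\}$ is tree-convex. This gives Proposition 1(a).

By the theorem of Strassen (1965), inequality (2) is equivalent to a coupling. One can construct $\sigma$ together with a uniformly distributed word $\sigma^0$ so that $N^k(\sigma^0)\prec N^k(\sigma)$ almost surely at every depth $k$.

## 3 Illustrations

By Proposition 2, a non-constant test that rejects for large values of any of the following statistics is strictly unbiased against all continuous alternatives.

a) **Median.** The statistic $|N_{\{1,\dots,n/2\}}-n_1/2|$ of Mood (1950), for even $n$. The case $n_1=n_2=2$ is the inequality on which Lehmann (1951) built his test.

b) **Chi-squared.** The statistic of Massey (1951) on cells of equal size in the pooled sample, and its likelihood ratio version.

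c) **Multiscale scan.** The statistic $\max_k\max_{B\in\mathcal P_k}(a_k|N_B-n_1h_k/n|-b_k)$ on a regular tree, for arbitrary constants $a_k\ge0$ and $b_k$.

d) **Aggregation.** Any positive combination of the chi-squared statistics at the depths of a regular tree, or the reciprocal of their smallest exact $p$-value.

For two samples of size 50, as in the simulations of Caron et al. (2012), the regular tree $(50,25,5,1)$ gives an unbiased analogue of $T$ that uses all the data. For arbitrary $n$, one may fix a depth $M$ and set aside fewer than $2^M$ observations, chosen without looking at their values, so that $2^M$ divides the new total. The statistic $T$ restricted to its first $M$ generations of splits is then tree-convex.

The bias in Proposition 1(b) can be severe in small samples. Take $n_1=2$ and $n_2=5$, so that $\Pi_2$ consists of $\{1\},\{2,3\},\{4,5\},\{6,7\}$. By (1), $T$ is largest only when the $X$'s have ranks 2 and 3. The non-randomized 5% test therefore has size $1/21$, and it has power zero when one distribution lies entirely to the left of the other. With one more $Y$, the test is strictly unbiased at every level.

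Inequality (2) also controls the lower tail. A tree-convex statistic $S$ satisfies $\mathbb P(S\le t)\le\mathbb P_0(S\le t)$ for all continuous $F_X,F_Y$. Small values of $S$ thus give a valid test of the hypothesis that the data are two independent random samples, whatever their distributions, against the suspicion that they have been artificially matched.

## 4 Extension to multivariate observations

Let the observations take values in a measurable space $\mathcal X$. Fix a regular tree with $h_1<n$. To the root $\{1,\dots,n\}$ and to each block $B$ of $\mathcal P_1,\dots,\mathcal P_{d-1}$, attach a measurable function $\xi_B:\mathcal X\to\mathbb R$, chosen in advance. Write $\xi$ for the function at the root.

All observations start at the root. Those assigned to $B$ are sorted by $\xi_B$ and divided, in that order, into equal groups for the children of $B$. In the end each position $i$ receives one observation, whose sample defines $\sigma_i$. This is a construction by statistically equivalent blocks in the sense of Anderson (1966). Coordinate functions on $\mathbb R^p$ give a $k$-d tree.

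**Proposition 3** *Assume that $\xi_B(X_1)$ and $\xi_B(Y_1)$ have continuous distributions for every $B$. Then $\sigma$ is uniform on $\Omega$ under $H_0$, and (2) holds for every tree-convex $\varphi$. The inequality is strict if $\varphi$ is not constant and $\xi(X_1)$, $\xi(Y_1)$ have different distributions.*

The proof is at the end of Appendix A.2. For distributions with densities on $\mathbb R^p$ and $n$ a power of two, $T$ computed on a $k$-d tree therefore gives an exactly distribution-free and unbiased test.

One may also take $\xi$ to be the projection on a uniform random direction, independent of the data. A non-constant test is then strictly unbiased against every pair of distinct densities. Indeed, their characteristic functions differ on an open set, so the projections differ with positive probability.

## 5 Discussion

We have determined all the sample sizes for which the binary tree test is unbiased at every level. The reason for unbiasedness is that sibling cells have the same size, and it applies equally to other tests on pooled quantiles.

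Proposition 1(b) asserts bias at some level, which may be far from the conventional ones. It does not decide whether the 5% test is biased for a given $n$.

The positive result does not carry over to the multiple sample statistic $T_2$ of Caron et al. (2012). For three samples of sizes $2,1,1$, that statistic equals $7/2$ if the two observations of the first sample fall in the same half, and $5/2$ otherwise. The resulting test has size $1/3$. Its power is zero when the first distribution lies between the other two.

## A Proofs

We use the following *restriction property*. Let $\varphi$ be tree-convex, let $A$ be a union of blocks of $\mathcal P_1$, and fix the labels outside $A$. Then $\varphi$ is a tree-convex function of the labels in $A$. This holds because $v\prec v'$ implies $(v,z)\prec(v',z)$ for any vector $z$.

In inductions we allow $n_1\in\{0,n\}$. Then $\Omega$ is a single word and there is nothing to prove.

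### A.1 An exchange inequality

Let $A,A'$ be complementary non-empty sets of ranks. Write $\sigma^{ij}$ for $\sigma$ with the labels at $i$ and $j$ exchanged. For $r>0$, put

$$D_{A,A'}(\varphi,r)=\sum_{i\in A,\ j\in A'}\ \sum_{\sigma:\ \sigma_i=1,\ \sigma_j=0}r^{N_A(\sigma)-1}\big(\varphi(\sigma)-\varphi(\sigma^{ij})\big).$$

Collecting the coefficient of each $\varphi(\sigma)$, with $K=N_A(\sigma)$, we get

$$D_{A,A'}(\varphi,r)=\sum_{\sigma\in\Omega}\varphi(\sigma)\Big(K(|A'|-n_1+K)\,r^{K-1}-(|A|-K)(n_1-K)\,r^{K}\Big).\tag{3}$$

**Lemma 1** *Let $\varphi$ be tree-convex and let $A,A'$ be unions of blocks of $\mathcal P_1$. Then $(r-1)D_{A,A'}(\varphi,r)\ge0$. The inequality is strict if $r\ne1$ and $\varphi$ is not constant.*

*Proof.* Fix $r=e^{2\theta}\ne1$. We argue by induction on $d$.

*Reduction to two blocks.* Let $C\subset A$ and $C'\subset A'$ range over the blocks of $\mathcal P_1$. For a labelling $\eta$ of the ranks outside $C\cup C'$, let $\varphi_\eta$ be the corresponding restriction of $\varphi$. By definition,

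$$D_{A,A'}(\varphi,r)=\sum_{C,C'}\sum_\eta r^{N_{A\setminus C}(\eta)}D_{C,C'}(\varphi_\eta,r).$$

Suppose the lemma holds for this tree when there are two blocks. By the restriction property, every term has the required sign. If the sum vanishes, every $\varphi_\eta$ is constant. Then $\varphi$ is invariant under all transpositions between $A$ and $A'$. These generate the symmetric group, so $\varphi$ is constant.

It remains to treat the case where $A$ and $A'$ are single blocks. If $d=1$, then $n=2$, $\varphi$ is constant and $D_{A,A'}=0$. We now assume $d\ge2$ and $n_1,n_2\ge1$.

*A single change of sign.* Put $a=n_1/2$, $b=n_2/2$ and $u(\sigma)=|N_A(\sigma)-a|\in[0,a\wedge b]$. If $K=a+z$, the coefficient of $\varphi(\sigma)$ in (3) is

$$r^{a-1/2}\Big((a+z)(b+z)e^{(2z-1)\theta}-(a-z)(b-z)e^{(2z+1)\theta}\Big).$$

Swapping the two blocks changes $z$ to $-z$. It only permutes each vector $N^k$, so it leaves $\varphi$ unchanged. Averaging over the swap gives

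$$D_{A,A'}(\varphi,r)=r^{a-1/2}\sum_{\sigma\in\Omega}\varphi(\sigma)f_\theta(u(\sigma)),\tag{4}$$

where

$$f_\theta(u)=(a+u)(b+u)\sinh((2u-1)\theta)-(a-u)(b-u)\sinh((2u+1)\theta).$$

On $[0,a\wedge b]$, the function $\theta f_\theta(u)$ has the sign of

$$\frac{\sinh((2u-1)\theta)}{\sinh((2u+1)\theta)}-\frac{(a-u)(b-u)}{(a+u)(b+u)}.$$

The first ratio equals $\cosh2\theta-\sinh(2|\theta|)\coth((2u+1)|\theta|)$ and is strictly increasing in $u$. The second ratio is decreasing. Their difference is $-2$ at $u=0$, and it is non-negative at $u=a\wedge b\ge1/2$. Hence there is a real number $u_0$ such that $\theta f_\theta(u)$ has the sign of $u-u_0$.

*Removing the first depth.* We exploit the single change of sign, as is classical for exponential families, by freezing the top imbalance at $u_0$. Define

$$\varphi^*(\sigma)=\max\{\varphi(\tau):\ u(\tau)\le u_0,\ N^k(\tau)\prec N^k(\sigma)\text{ for all }k\ge2\},$$

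with value $\min\varphi$ if the set is empty. By transitivity, $\varphi^*$ is tree-convex for the shorter tree $(h_2,\dots,h_d)$. In particular it is invariant under the swap and satisfies (4).

Note that $N^1(\tau)\prec N^1(\sigma)$ exactly when $u(\tau)\le u(\sigma)$. If $u(\sigma)\ge u_0$, every $\tau$ in the maximum therefore satisfies $\tau\preceq\sigma$, and $\varphi^*(\sigma)\le\varphi(\sigma)$. If $u(\sigma)\le u_0$, the choice $\tau=\sigma$ is allowed, and $\varphi^*(\sigma)\ge\varphi(\sigma)$. Thus

$$\theta f_\theta(u(\sigma))\,\big(\varphi(\sigma)-\varphi^*(\sigma)\big)\ge0\quad\text{for every }\sigma,$$

with equality only where $\varphi(\sigma)=\varphi^*(\sigma)$. By (4) and the induction hypothesis applied to $\varphi^*$,

$$\theta D_{A,A'}(\varphi,r)\ge\theta D_{A,A'}(\varphi^*,r)\ge0.$$

If both are equalities, then $\varphi=\varphi^*$ and $\varphi^*$ is constant. Since $\theta$ has the sign of $r-1$, the lemma follows. ∎

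### A.2 Lower bounds for the power under $H_1$

We first compute the power of a test that depends on a single cut of the pooled sample. Integration over order statistics is used similarly by Bubeliny (2011) for the extreme Kolmogorov-Smirnov rejection regions.

For $0<x,y<1$, let

$$\rho(x,y)=\mathbf 1\{F_X^{-1}(x)<F_Y^{-1}(y)\}-\mathbf 1\{x<y\},\qquad r(x,y)=\frac{x(1-y)}{y(1-x)}.$$

**Lemma 2** *Let $n_1,n_2\ge1$, $1\le c<n$, $A=\{1,\dots,c\}$, $A'=\{c+1,\dots,n\}$ and $K=N_A$. For any $\varphi:\Omega\to\mathbb R$, put $g(i)=\mathbb E_0(\varphi\mid K=i)$. Then*

$$\mathbb Eg(K)-\mathbb E_0\varphi=\int_0^1\!\!\int_0^1\rho(x,y)\,\omega(x,y)\,D_{A,A'}(\varphi,r(x,y))\,dx\,dy,\tag{5}$$

*where $\omega(x,y)=\dfrac{n_1!\,n_2!}{c!\,(n-c)!}(1-x)^{n_1-1}y^{c-1}(1-y)^{n_2-c}>0$.*

*Proof.* Let $i$ range over $\max(0,c-n_2)\le i<\min(c,n_1)$. Then

$$\mathbb Eg(K)-\mathbb E_0\varphi=\sum_i\big(g(i+1)-g(i)\big)\big(\mathbb P(K>i)-\mathbb P_0(K>i)\big).$$

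The event $\{K>i\}$ is $\{X_{(i+1)}<Y_{(c-i)}\}$. Represent the samples as images of uniform samples under $F_X^{-1}$ and $F_Y^{-1}$. The difference of probabilities is then the integral of $\rho$ against the joint density of two independent uniform order statistics. That density is

$$n_1\binom{n_1-1}{i}x^i(1-x)^{n_1-1-i}\cdot n_2\binom{n_2-1}{c-1-i}y^{c-1-i}(1-y)^{n_2-c+i}=\omega(x,y)\,\beta_i\,r(x,y)^i,$$

where

$$\beta_i=\frac{c!\,(n-c)!}{i!\,(c-1-i)!\,(n_1-1-i)!\,(n_2-c+i)!}.$$

The number of words with $K=i$ is $M_i=\binom ci\binom{n-c}{n_1-i}$, and

$$\beta_i=M_i(c-i)(n_1-i)=M_{i+1}(i+1)(n_2-c+i+1).$$

Grouping (3) by the value of $K$ gives $D_{A,A'}(\varphi,r)=\sum_i\beta_ir^i(g(i+1)-g(i))$. This proves (5). ∎

*Proof of Proposition 2.* We use induction on $n$, for all regular trees and all continuous $F_X,F_Y$. Assume $n_1,n_2\ge1$. If $h_1=n$, the first depth imposes no condition and can be deleted, so assume $h_1<n$. Let $A'$ be the last block of $\mathcal P_1$, let $A=\{1,\dots,c\}$ be its complement, and let $K=N_A$.

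Condition on the values and indices of the observations with ranks in $A'$, and let $z$ be the smallest of these values. The other observations are then $K$ independent draws from $F_X$ and $c-K$ from $F_Y$, each conditioned to lie below $z$. These conditional distributions are continuous. The restriction property and the induction hypothesis give

$$\mathbb E\varphi\ge\mathbb E\varphi_1,$$

where $\varphi_1$ is the average of $\varphi$ over all rearrangements of the labels in $A$.

Next condition on the observations with ranks in $A$. As a function of the labels in $A'$, $\varphi_1$ is an average of tree-convex functions, and so is tree-convex. Its average over the rearrangements of $A'$ is $g(K)$. The induction hypothesis, now for the distributions conditioned to lie above the largest observation in $A$, gives

$$\mathbb E\varphi_1\ge\mathbb Eg(K).$$

Finally, consider (5). If $x>y$, then $\rho\ge0$ and $r>1$. If $x<y$, then $\rho\le0$ and $r<1$. By Lemma 1 the integrand is non-negative, which proves (2).

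Suppose $F_X(z)\ne F_Y(z)$ for some $z$. Then $\rho=1$ on $\{F_Y(z)<y<x<F_X(z)\}$ and $\rho=-1$ on $\{F_X(z)<x<y<F_Y(z)\}$. One of these sets has positive area. If $\varphi$ is not constant, the strict part of Lemma 1 makes the integral positive. ∎

*Proof of Proposition 3.* The assignment of observations to positions depends only on the unordered pooled sample. Under $H_0$, exchangeability therefore makes $\sigma$ uniform.

For the inequality we repeat the preceding induction. Given the observations assigned to $A'$, the others are independent draws from $F_X$ and $F_Y$ conditioned on a set $\{\xi<z\}$. Such conditioning preserves the continuity assumption. These observations are assigned to positions by a construction of the same kind. Its root function is $\xi$ if $A$ contains several blocks of $\mathcal P_1$, and $\xi_A$ if $A$ is a single block with more than one element. The same holds with $A$ and $A'$ interchanged and $\{\xi>z\}$ in place of $\{\xi<z\}$.

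Hence $\mathbb E\varphi\ge\mathbb Eg(K)$. The count $K$ depends only on the real samples $\xi(X_i)$ and $\xi(Y_j)$. Lemmas 1 and 2, applied to these samples, finish the proof, including strictness. ∎

### A.3 Biased alternatives when $n$ is not a power of two

We prove Proposition 1(b). By (1), $T=n-1-\dfrac{n(n-1)}{n_1n_2}I$, where

$$I=\sum_{k=1}^Lw_k\sum_{B\in\Pi_k}\frac{N_B(|B|-N_B)}{|B|}.$$

The rejection regions are thus the sets $R=\{I\le s\}$. Let $B_k(i)$ be the block of $\Pi_k$ containing $i$, and put

$$\delta_i=\sum_{k=1}^L\frac{w_k}{|B_k(i)|}.$$

Every block of $\Pi_k$ has size $\lfloor n/2^k\rfloor$ or $\lceil n/2^k\rceil$. The first block has the former size and the last has the latter. At depth $L$ these sizes are 1 and 2. Therefore $\delta_1\ge\delta_i\ge\delta_n$ for all $i$, and $\delta_1>\delta_n$.

**The alternatives.** Take two uniform samples on $[0,1]$ and a window $[v,v+\varepsilon]\subset[0,1]$. Map the $X$'s in the window affinely onto its left half, and the $Y$'s in the window onto its right half. This defines continuous distributions $F_X$ and $F_Y$.

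The resulting word is $S_W\sigma^0$, where $\sigma^0$ is uniform on $\Omega$, $W$ is the set of ranks falling in the window, and $S_W$ moves the ones in $W$ ahead of the zeros. The set $W$ is independent of $\sigma^0$. Hence

$$|\Omega|\,\big(\mathbb P(R)-\mathbb P_0(R)\big)=\mathbb E\big(|S_W^{-1}R|-|R|\big).\tag{6}$$

Here $|W|$ is binomial with parameters $n$ and $\varepsilon$, and sets with $|W|\le1$ contribute nothing. For $W=\{i,i+1\}$,

$$|S_W^{-1}R|-|R|=\sum_{\sigma\in R}(\sigma_i-\sigma_{i+1}).\tag{7}$$

**Unequal sample sizes.** Write $I=\sum_{j<l}\gamma_{jl}\mathbf 1\{\sigma_j\ne\sigma_l\}$, where $\gamma_{jl}=\gamma_{lj}$ is the sum of $w_k/|B_k(j)|$ over the depths at which $j$ and $l$ share a block. Then $\sum_{l\ne i}\gamma_{il}=1-\delta_i$.

The expectation $\mathbb E_0(\sigma_i\mathbf 1\{\sigma_j\ne\sigma_l\})$ equals $\frac{n_1n_2}{n(n-1)}$ if $i\in\{j,l\}$, and $\frac{2n_1(n_1-1)n_2}{n(n-1)(n-2)}$ otherwise. It follows that

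$$\mathbb E_0(\sigma_1I)-\mathbb E_0(\sigma_nI)=\frac{n_1n_2(n_2-n_1)}{n(n-1)(n-2)}(\delta_n-\delta_1)\ne0.$$

Since $I$ is a linear combination of the indicators $\mathbf 1\{I\le s\}$, there are $R$ and $i$ for which (7) is non-zero. For this $R$ and fixed $0<v<1$, the right side of (6) is

$$\binom n2\varepsilon^2\sum_{i=1}^{n-1}\binom{n-2}{i-1}v^{i-1}(1-v)^{n-1-i}\sum_{\sigma\in R}(\sigma_i-\sigma_{i+1})+O(\varepsilon^3).$$

The Bernstein polynomials are linearly independent, so the leading coefficient is non-zero for some $v$. Interchanging $F_X$ and $F_Y$ reverses its sign. One of the two choices gives $\mathbb P(R)<\mathbb P_0(R)$ for small $\varepsilon$.

**Equal sample sizes.** Let $n_1=n_2=m$, where $m\ge3$ is not a power of two. Each $R$ is invariant under interchanging zeros and ones, so (7) vanishes.

Let $\mu_i(\cdot)$ count the words of $R$ with a given pattern on $W=\{i-1,i,i+1\}$. For this $W$ we have

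$$|S_W^{-1}R|=\mu_i(000)+\mu_i(111)+3\mu_i(110)+3\mu_i(100).$$

The same invariance then gives

$$|S_W^{-1}R|-|R|=\kappa_i:=\mu_i(110)+\mu_i(100)-2\mu_i(101).$$

Thus (6) equals $\binom n3\varepsilon^3\kappa(v)+O(\varepsilon^4)$, where

$$\kappa(v)=\sum_{i=2}^{n-1}\kappa_i\binom{n-3}{i-2}v^{i-2}(1-v)^{n-1-i}.$$

For $m\ge5$ we shall find $R$ and $v\in(0,1)$ with $\kappa(v)<0$. The case $m=3$ is treated directly.

The two halves carry the same tree, so $\delta_{m+i}=\delta_i$ and $\delta_m$ is minimal. Let $\nu$ be the number of occurrences of the less frequent label in the first half. The corresponding number in the second half is also $\nu$. If $\nu=0$, then $I=0$. If $\nu=1$ and the minority labels are at $i$ and $j$, then $I=2-\delta_i-\delta_j$. We claim that

$$I>2-2\delta_m\qquad\text{if }\nu\ge2\text{ and }m\ge6.\tag{8}$$

Here $L\ge3$. The blocks at depth 2 have size at most $(m+1)/2$, and deeper blocks have size at most $(m+3)/4$. Hence

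$$\delta_m\ge\frac1{2m}+\frac1{2(m+1)}+\frac1{m+3}.$$

This bound exceeds $2/(m+3)$, and for $m=6$ it exceeds $1/4$. There are two cases.

- If $2\le\nu<\lfloor m/2\rfloor$, each half has a block at depth 2 containing both labels. Each half then contributes at least $1-2/m+1/8$ to $I$. This exceeds $1-\delta_m$, because $2/m-2/(m+3)\le1/9$.
- If $\nu=\lfloor m/2\rfloor$, each half contributes at least $\lfloor m/2\rfloor\lceil m/2\rceil/(2m)$. This is $3/4$ for $m=6$, $6/7$ for $m=7$, and at least 1 for $m\ge8$. Again it exceeds $1-\delta_m$.

This proves (8).

Suppose now that $R=\{I\le2-\lambda\}$ contains no word with $\nu\ge2$. By (8), this is so when $m\ge6$ and $\lambda\ge2\delta_m$. Let $q_i$ be the number of ranks $j$ in the half not containing $i$ such that $\delta_i+\delta_j\ge\lambda$. If $\{i-1,i,i+1\}$ lies within one half, then $\mu_i(110)=q_{i+1}$, $\mu_i(100)=q_{i-1}$ and $\mu_i(101)=q_i$. Therefore

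$$\kappa_i=q_{i-1}-2q_i+q_{i+1}.\tag{9}$$

*Case 1: $m\ge6$ and $n\ne3\cdot2^{L-1}$.* Rank 2 lies in the first block at every depth $k\le L-1$. Since $2^{L-1}$ does not divide $n$, that block is strictly smaller than the last one at depth $L-1$. Hence $\delta_2>\delta_m$.

Take $\lambda=\delta_2+\delta_m$. Then $q_1=q_2=m$ and $q_m<m$. Let $\ell$ be the first index with $q_\ell<m$. By (9), the first non-zero $\kappa_i$ is $\kappa_{\ell-1}=q_\ell-m<0$. Thus $\kappa(v)<0$ for small $v$.

*Case 2: $m\ge6$ and $n=3\cdot2^{L-1}$.* Write $m=3J$ with $J\ge2$. All blocks at depth $L-1$ have size 3, so $\delta_i$ is maximal exactly when $i\equiv1\pmod3$.

Take $\lambda=2\delta_1$. Then $q_i=J$ for these $i$, $q_i=0$ otherwise, and $|R|=2J^2+2$. By (9), $\kappa_{n-1}=J$, $\kappa_{n-2}=-2J$, and $\kappa_{n-1-j}\le J$ for $j\le m-3$. For every $i$ we also have $\kappa_i\le|R|/2=J^2+1$.

Choose $v=(n-3)/(n-2)$. Since $\binom{n-3}{j}(n-3)^{-j}$ equals 1 for $j=0,1$ and is always at most $1/j!$,

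$$\frac{\kappa(v)}{v^{n-3}}\le J-2J+J\sum_{j\ge2}\frac1{j!}+(J^2+1)\sum_{j\ge m-2}\frac1{j!}\le-(3-e)J+\frac{2(J^2+1)}{(3J-2)!}.$$

The right side is below $-0.14$ at $J=2$ and decreases with $J$.

*Case 3: $m=5$.* Here $\delta_1=\delta_2=19/40$, and $\delta_3,\delta_4,\delta_5$ are smaller. Take $\lambda=2\delta_1$. Words with $\nu=2$ have $I\ge6/5>2-\lambda$, so (9) applies. We get $(q_1,q_2,q_3)=(2,2,0)$ and $\kappa_2=-2$. Again $\kappa(v)<0$ for small $v$.

*Case 4: $m=3$.* The function $I$ is maximal exactly when $\sigma_2\ne\sigma_3$ and $\sigma_5\ne\sigma_6$. These eight words consist of one of $1100$, $1010$, $0101$, $0011$, followed by $10$ or $01$. Let $R$ be the set of the other twelve words, so that $\mathbb P_0(R)=3/5$.

Take $v=0$ and $\varepsilon=1/2$. Then $W=\{1,\dots,k\}$ with probability $\binom6k/64$. For $k=0,\dots,6$, the number of words that $S_W$ sends outside $R$ is $8,8,8,6,12,10,0$. Therefore

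$$\mathbb P(R)=1-\frac{8+48+120+120+180+60}{64\cdot20}=\frac{93}{160}<\frac35.$$

This completes the proof of Proposition 1. ∎
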